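\documentclass[10pt, onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{{\mathcal P}}
\def\val{\mathsf{val}}
\def\kron{\mathsf{kron}}
\def\dist{\mathrm{dist}}
\def\Lip{\mathrm{Lip}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\allowdisplaybreaks

\title{\LARGE \bf Wasserstein Soft Label Propagation Beyond the Line: Clique Approximation and Incompressibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For soft labels on the real line, Gao, Asoodeh, Huang and Evans showed that Wasserstein propagation does not distinguish a hyperedge from a weighted clique. Repeating this replacement removes every unlabelled vertex, so a clique on the $m$ labelled vertices reproduces the optimal value exactly. We study how much of this survives for labels in $\R^d$. The same clique is accurate to within a factor $O(\log m)$, for every hypergraph and in every dimension. Our main result is that, already in $\R^3$, no replacement whose size depends only on $m$ is accurate to within $c\sqrt{\log m}$. There are sparse graphs on $n$ vertices for which this accuracy requires a hypergraph of size $\Omega(n/m)$, and requires $\Omega((n/m)\log n)$ bits in any encoding. For fixed $m$, both bounds are proportional to the cost of keeping the whole graph.
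\end{abstract}

\section{Introduction}
Many algorithms for learning on hypergraphs begin by replacing the hypergraph with something simpler. The most common choice is the \emph{clique representation}, which turns each hyperedge into a complete graph on its vertices \cite{ABB06}. For real-valued labels and quadratic costs this is the star--mesh transform of electrical networks, and it loses nothing. Applied to all unlabelled vertices in turn, it yields the \emph{Kron reduction} \cite{DB13}, a weighted clique on the labelled vertices alone. In semi-supervised learning, where labels are scarce, this clique can be far smaller than the input.

This paper asks whether such a reduction exists when the labels are probability distributions. Let $G$ be a graph on a vertex set $V$ with edge weights $w_{uv}$, and suppose that each vertex $a$ of a subset $V_0$ of size $m$ carries a distribution $\mu_a$ on $\R^d$. \emph{Wasserstein propagation} \cite{SRGB14} labels the other vertices by solving
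\begin{equation}\label{eq:val}
\val_G(\mu):=\inf\Big\{\sum_{\{u,v\}}w_{uv}W_2^2(f_u,f_v)\ :\ f_a=\mu_a\text{ for all }a\in V_0\Big\}.
\end{equation}
Gao, Asoodeh, Huang and Evans \cite{GAHE18} extended this problem to hypergraphs by means of Wasserstein barycenters \cite{AC11}. For $d=1$ they proved that the clique representation is exact \cite[Proposition~1]{GAHE18}, and solved the resulting graph problem by linear algebra on quantile functions. Their generalization bounds rest on these two steps, and they left higher dimensions open. For a single hyperedge, pairwise distances determine the barycenter cost up to a factor $2$ in any dimension; see \cite{vL22} for bounds of this kind. Iterating such a bound gives a loss that grows with the number of eliminated vertices.

The general problem of shrinking a network around $m$ terminals is known as \emph{vertex sparsification} \cite{Moi09}. In its classical versions, a summary whose size depends only on $m$ and the accuracy always exists. All terminal cuts are preserved exactly by a network of bounded size \cite{HKNR98}. All multicommodity flows are preserved to within $1+\epsilon$ by a data structure of bounded size \cite{AGK14}, although exact flow sparsifiers can need unbounded size \cite{KM23}. Logarithmic losses appear when auxiliary vertices are forbidden, and are then governed by Lipschitz extension constants \cite{MM10}. For extension from $m$ points into Banach spaces, Naor and Rabani \cite{NR17} proved a lower bound of order $\sqrt{\log m}$, and Lee and Naor \cite{LN05} an upper bound of order $\log m/\log\log m$.

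We first show that the Kron reduction approximates \eqref{eq:val} to within $O(\log m)$, with a constant independent of the dimension, the weights and the number of vertices (Theorem~\ref{thm:upper}). The proof builds an explicit labelling from harmonic measure and the pairwise optimal transport plans. We then show that, unlike for cuts and flows, auxiliary vertices cannot remove the loss (Theorem~\ref{thm:main}). For $d\ge3$, accuracy $c\sqrt{\log m}$ can require a hypergraph of size $\Omega(n/m)$ when the input has $n$ vertices and $O(n)$ edges, and a corresponding bound holds for arbitrary encodings. In particular, for every constant $\alpha$ there is a fixed number of labels for which $\alpha$-approximation permits only a constant factor of compression.

Several ingredients come from earlier work. The upper bound uses martingales in the manner of the theory of metric Markov cotype \cite{Bal92,MN13}, but without a uniformly convex barycenter map. In its place we spread mass along geodesics, which produces a Fisher-type metric reminiscent of the discrete transport metrics of \cite{Maa11}. The labels in the lower bound are a version of the embedding of Andoni, Naor and Neiman \cite{ANN18}; what we add is control of \emph{all} measures on $\R^3$, and not only the embedded ones. The choice of lengths leading to $\sqrt{\log m}$ follows \cite{JLS86,CKR05,NR17}. The hard networks use Stallings' immersions and fibre products \cite{Sta83} and the flows of Block and Weinberger \cite{BW92}. Counting mutually separated expanders is an idea used in another setting by Pisier \cite{Pis14}.

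\subsection{Notation}
We write $\P(\R^d)$ for the probability measures with finite second moment, equipped with the $2$-Wasserstein distance $W_2$. This space is geodesic, and $W_2^2$ is jointly convex under mixtures \cite{Vil03}. A \emph{network} is a finite graph with positive edge weights and a set $V_0$ of at least two labelled vertices. Its \emph{size} is its number of edges, and $\deg(u)=\sum_vw_{uv}$. Sums over $\{u,v\}$ are over unordered pairs, and sums over $(u,v)$ are over ordered pairs. We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$, and $A\asymp B$ if also $B\lesssim A$.

\section{Clique Representation and Kron Reduction}
In this section we express hypergraph propagation in the form \eqref{eq:val} and record the elementary facts about its Kron reduction.

\subsection{From Hypergraphs to Networks}
The objective of \cite{GAHE18} on a hypergraph $(V,\mathcal E)$ is
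\begin{equation}\label{eq:tikhonov}
\frac1m\sum_{a\in V_0}W_2^2(\mu_a,f_a)+\gamma\sum_{E\in\mathcal E}\mathsf{bar}(E),\qquad
\mathsf{bar}(E)=\inf_\nu\frac1{|E|}\sum_{v\in E}W_2^2(f_v,\nu),
\end{equation}
possibly with weights on the hyperedges. Each term $\mathsf{bar}(E)$ is the cost of a star with $|E|$ edges and a new unlabelled centre. Each data term is the cost of an edge to a new vertex pinned at $\mu_a$. Thus \eqref{eq:tikhonov} is an instance of \eqref{eq:val} of size $m+\sum_E|E|$, and we may work with networks throughout.

\subsection{Eliminating the Unlabelled Vertices}
Let $G$ be connected. Let $(X_j)_{j\ge0}$ be the random walk with transition probabilities $w_{uv}/\deg(u)$, and let $T=\min\{j\ge1:X_j\in V_0\}$. The \emph{harmonic measure} is $p_v(b)=\mathbb P_v(X_T=b)$ for $v\notin V_0$, and $p_a=\delta_a$ for $a\in V_0$. The Kron reduction is the clique on $V_0$ with the symmetric weights $c_{ab}=\deg(a)\mathbb P_a(X_T=b)$. Its value is
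\begin{equation}\label{eq:kron}
\kron_G(\mu):=\sum_{\{a,b\}}c_{ab}W_2^2(\mu_a,\mu_b)=\frac12\sum_{a\in V_0}\deg(a)\,\E_aW_2^2(\mu_a,\mu_{X_T}).
\end{equation}
Time reversal gives $\sum_a\deg(a)\E_a|\{0\le j<T:X_j=u\}|=\deg(u)$ for each vertex $u$. Hence every labelling $f$ satisfies
\begin{equation}\label{eq:excursion}
\sum_{\{u,v\}}w_{uv}W_2^2(f_u,f_v)=\frac12\sum_{a\in V_0}\deg(a)\,\E_a\sum_{j=0}^{T-1}W_2^2(f_{X_j},f_{X_{j+1}}).
\end{equation}
For Euclidean labels the reduction is classical.

\begin{theorem}[\cite{DS84,DB13}]\label{thm:dirichlet}
Given $y_a\in\R^d$ for $a\in V_0$, the minimum of $\sum_{\{u,v\}}w_{uv}|y_u-y_v|^2$ over all extensions to $V$ equals $\sum_{\{a,b\}}c_{ab}|y_a-y_b|^2$. It is attained at $y_v=\sum_bp_v(b)y_b$.
\end{theorem}

One inequality carries over to soft labels, by a covering argument of the kind used for Markov type in \cite{ANN18}. The equality case is the quantile argument of \cite{SRGB14,GAHE18}.

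\begin{proposition}\label{prop:kron}
For every connected network, $\kron_G(\mu)\le\val_G(\mu)$. Equality holds when $d=1$.
\end{proposition}
\begin{proof}
We show that the cost of any labelling $f$ is at least $\kron_G(f|_{V_0})$. By density we may assume that each $f_v$ is uniform on $k$ points $y_{v,1},\dots,y_{v,k}$. Each edge then has an optimal plan given by a permutation. These permutations define a $k$-fold cover of $G$, with labelled set $V_0\times\{1,\dots,k\}$, on which $y$ has energy $k$ times the cost of $f$. Apply Theorem~\ref{thm:dirichlet} to each component of the cover. The $k$ lifts of a walk from $a$ to $b$ match the points of $f_a$ with those of $f_b$, so their squared displacements sum to at least $kW_2^2(f_a,f_b)$. The inequality now follows from \eqref{eq:kron}.

When $d=1$, $W_2$ is the $L^2$ distance between quantile functions. The $p_v$-average of the quantile functions of the labels is again a quantile function. Theorem~\ref{thm:dirichlet}, applied at each quantile level, shows that this labelling costs $\kron_G(\mu)$.
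\end{proof}

\section{Approximation Bounds for Wasserstein Propagation}
In this section we reverse Proposition~\ref{prop:kron} up to a logarithm. We need a substitute for the average of quantile functions, that is, a way of interpolating among the labels that is stable under changes of the weights.

\subsection{Interpolating Soft Labels}
Put $\rho_{ab}=W_2(\mu_a,\mu_b)$, and assume in this subsection that the labels are distinct. Fix constant-speed geodesics $\mu_{ab}:[0,1]\to\P(\R^d)$ from $\mu_a$ to $\mu_b$, with $\mu_{ba}(s)=\mu_{ab}(1-s)$. For probability vectors $q,q'$ on $V_0$ define the mixture
\[
M(q,q')=\sum_{a,b}q_aq'_b\int_0^1\mu_{ab}(s)\,\mathrm ds,
\]
which is symmetric in $q$ and $q'$. Below, a quotient $0/0$ is read as $0$.

\begin{lemma}\label{lem:star}
For all probability vectors $p,q,q'$,
\[
W_2^2\big(M(p,q),M(p,q')\big)\le2\sum_{a,b}p_a\rho_{ab}^2\frac{(q_b-q'_b)^2}{\max(q_b,q'_b)}.
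\]
\end{lemma}
\begin{proof}
By convexity we may take $p=\delta_a$. Then $M(p,q)$ is the average of $\mu_{ab}(1-y/q_b)$, where $(b,y)$ is distributed by Lebesgue measure on $\bigcup_b\{b\}\times(0,q_b)$. The same holds for $q'$. Couple the two parameter distributions by the identity on their common part, and arbitrarily elsewhere. Put $\Delta_b=|q_b-q'_b|/\max(q_b,q'_b)$.

On the common part over $b$, the two measures are within distance $\rho_{ab}\Delta_b$ of each other. Outside the common part, a measure with index $b$ is within $\rho_{ab}\Delta_b$ of $\mu_a$. A pair with indices $b,b'$ therefore costs at most $2\rho_{ab}^2\Delta_b^2+2\rho_{ab'}^2\Delta_{b'}^2$. The total cost is at most $\sum_b\rho_{ab}^2\Delta_b^2\big(\min(q_b,q'_b)+2|q_b-q'_b|\big)$, which gives the claim.
\end{proof}

Lemma~\ref{lem:star} involves second moments of the distances. For the martingale argument we need squared first moments, and we obtain them by the inverse-distance weighting familiar from Weiszfeld's algorithm. Let
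\[
\mathcal X=\Big\{x\in[0,\infty)^{V_0}:\ e^{-1}\le\sum_bx_b\le1\Big\},\qquad R_b(x)=\sum_cx_c\rho_{bc}.
\]

\begin{lemma}[Interpolation]\label{lem:interp}
There is a map $F:\mathcal X\to\P(\R^d)$ such that, for all $a\in V_0$ and $x,x'\in\mathcal X$,
\begin{align}
W_2^2(F(x),\mu_a)&\lesssim\sum_bx_b\rho_{ab}^2,\label{eq:F1}\\
W_2^2(F(x),F(x'))&\lesssim\sum_b\max\big(R_b(x),R_b(x')\big)^2\,\frac{(x_b-x'_b)^2}{x_b+x'_b}.\label{eq:F2}
\end{align}
\end{lemma}
\begin{proof}
If $x$ is supported at one point $a$, let $q=\delta_a$. Otherwise every $R_b=R_b(x)$ is positive, and we let $q_b=x_b/(ZR_b)$ with $Z=\sum_cx_c/R_c$. Set $F(x)=M(q,q)$.

In the second case put $r=\sum_bx_bR_b$. The triangle inequality gives $r\le2R_b$ and $\rho_{ab}\le e(R_a+R_b)$, and the Cauchy--Schwarz inequality gives $Zr\ge e^{-2}$. It follows that
\begin{equation}\label{eq:weights}
q_b\lesssim x_b,\qquad\sum_aq_aR_a^2=\frac rZ\lesssim\min_cR_c^2,\qquad\sum_aq_a\rho_{ab}^2\lesssim R_b^2.
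\end{equation}
The first bound shows that $q$ is continuous on all of $\mathcal X$, and then so is $F$ by Lemma~\ref{lem:star}. Since $W_2(\mu_{bc}(s),\mu_a)\le2\rho_{ab}+\rho_{ac}$, the same bound and convexity give \eqref{eq:F1}.

Now let $x$ move along a smooth curve with a fixed support of at least two points. Sums below are over this support. Put
\[
\lambda_b=\frac{\dot x_b}{x_b}-\frac{\dot R_b}{R_b},\qquad\bar\lambda=\sum_cq_c\lambda_c,\qquad I=\sum_bR_b^2\frac{\dot x_b^2}{x_b},
\]
so that $\dot q_b/q_b=\lambda_b-\bar\lambda$. Apply Lemma~\ref{lem:star} to each argument of $M$ in turn. The squared upper metric speed of $F(x)$ is at most
\[
8\sum_{a,b}q_a\rho_{ab}^2\,q_b(\lambda_b-\bar\lambda)^2\lesssim\sum_bq_bR_b^2(\lambda_b^2+\bar\lambda^2)\lesssim\sum_bq_bR_b^2\lambda_b^2\lesssim I+\sum_bq_b\dot R_b^2,
\]
where we used \eqref{eq:weights} and $\bar\lambda^2\le\sum_cq_c\lambda_c^2$. Moreover $|\dot R_b|\le e\sum_c|\dot x_c|(R_b+R_c)$. So \eqref{eq:weights} and Cauchy--Schwarz give $\sum_bq_b\dot R_b^2\lesssim(\sum_cR_c|\dot x_c|)^2\le I$. The squared speed is therefore $\lesssim I$.

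To prove \eqref{eq:F2} we may assume that $x+x'$ has at least two nonzero entries. Use the curve $x(\theta)=x\cos^2\theta+x'\sin^2\theta$ for $0<\theta<\pi/2$. Along it, $R_b\le\max(R_b(x),R_b(x'))$ and
\[
\frac{\dot x_b(\theta)^2}{x_b(\theta)}=\frac{4\sin^2\theta\cos^2\theta\,(x_b-x'_b)^2}{x_b\cos^2\theta+x'_b\sin^2\theta}\le\frac{4(x_b-x'_b)^2}{x_b+x'_b}.
\]
Integrating the speed and using continuity at the endpoints completes the proof.
\end{proof}

\subsection{Approximation by the Kron Reduction}
We now apply $F$ to a power of harmonic measure with exponent slightly above one.

\begin{theorem}[Clique Approximation in Every Dimension]\label{thm:upper}
For every connected network with $m$ labelled vertices, every $d$, and all labels in $\P(\R^d)$,
\[
\kron_G(\mu)\le\val_G(\mu)\lesssim(\log m)\,\kron_G(\mu).
\]
\end{theorem}
\begin{proof}
The first inequality is Proposition~\ref{prop:kron}. Both quantities are continuous in $\mu$, so we may assume that the labels are distinct. Let $\epsilon=1/\log(2m)<1$ and $x_v(b)=p_v(b)^{1+\epsilon}$. H\"older's inequality gives $\sum_bx_v(b)\ge m^{-\epsilon}\ge e^{-1}$, so $x_v\in\mathcal X$. Put $f_v=F(x_v)$. Then $f_a=\mu_a$ on $V_0$ by \eqref{eq:F1}.

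Start the walk at $a\in V_0$, and let $D=\E\rho_{a,X_T}^2$. By \eqref{eq:kron} and \eqref{eq:excursion}, it suffices to prove
\begin{equation}\label{eq:goal}
\E\sum_{j=0}^{T-1}W_2^2(f_{X_j},f_{X_{j+1}})\lesssim D/\epsilon.
\end{equation}
For $j\ge1$ let $P_j=p_{X_{j\wedge T}}$ and $U_j=\sum_bP_j(b)\rho_{ab}$. These are bounded martingales for the filtration $(\mathcal F_j)$ of the walk, with limits $\delta_{X_T}$ and $\rho_{a,X_T}$. By \eqref{eq:F1}, the term $j=0$ in \eqref{eq:goal} contributes $\lesssim\E\sum_bP_1(b)\rho_{ab}^2=D$.

For the other terms, consider the Bregman divergence
\[
B(p,p')=(p')^{1+\epsilon}-p^{1+\epsilon}-(1+\epsilon)p^\epsilon(p'-p),\qquad p,p'\in[0,1].
\]
The mean value theorem and Taylor's formula give, for $p\ne p'$,
\[
\frac{(p^{1+\epsilon}-(p')^{1+\epsilon})^2}{p^{1+\epsilon}+(p')^{1+\epsilon}}\le4\max(p,p')^{\epsilon-1}(p-p')^2\le\frac8\epsilon B(p,p').
\]
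Write $B_j(b)=B(P_j(b),P_{j+1}(b))$, $B_j=\sum_bB_j(b)$ and $U_j^*=\max_{1\le i\le j}U_i$, with $U_0^*=0$. Since $R_b(x_{X_j})\le\rho_{ab}+U_j$ for $1\le j\le T$, inequality \eqref{eq:F2} yields
\begin{equation}\label{eq:steps}
\sum_{j=1}^{T-1}W_2^2(f_{X_j},f_{X_{j+1}})\lesssim\frac1\epsilon\Big[\sum_b\rho_{ab}^2\sum_{j\ge1}B_j(b)+\sum_{j\ge1}(U^*_{j+1})^2B_j\Big].
\end{equation}
The linear term of $B_j(b)$ has conditional mean zero, and the rest telescopes. Hence
\begin{equation}\label{eq:telescope}
\E\Big[\sum_{j\ge k}B_j(b)\,\Big|\,\mathcal F_k\Big]=P_k(b)-P_k(b)^{1+\epsilon}\le P_k(b)\qquad(k\ge1).
\end{equation}
So the first sum in the bracket in \eqref{eq:steps} has expectation at most $D$. The second sum equals
\[
\sum_{k\ge1}\big((U_k^*)^2-(U_{k-1}^*)^2\big)\sum_{j\ge\max(1,k-1)}B_j.
\]
We have $B_j\le\sum_b\big(P_{j+1}(b)^{1+\epsilon}+\epsilon P_j(b)^{1+\epsilon}\big)\le2$. With \eqref{eq:telescope}, this bounds the conditional expectation of the inner sum, given $\mathcal F_k$, by $3$. By Doob's inequality the second sum thus has expectation at most $3\E(U^*_\infty)^2\le12D$. This proves \eqref{eq:goal}.
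\end{proof}

\section{Lower Bounds for Wasserstein Propagation}
In this section we show that no summary of bounded size improves the factor in Theorem~\ref{thm:upper} below order $\sqrt{\log m}$. We construct many networks on a common labelled set. Each comes with labels in which a copy of that network is hidden. The network itself can use this copy to propagate the labels cheaply, and we prove that no other member of the family can.

\subsection{Labels That Encode a Graph}
Let $\Gamma=(S,E)$ be a finite connected simple graph with path metric $\dist_\Gamma$. For $\varphi:S\to\R$ and $e=zz'\in E$, put $\nabla_e\varphi=|\varphi(z)-\varphi(z')|$ and $\Lip(\varphi)=\max_e\nabla_e\varphi$. Following \cite{ANN18}, we line the edges of a drawing of $\Gamma$ with particles, and represent a vertex by one extra particle. In the next lemma, $y(\nu)$ is a signed vector that locates the excess mass of an arbitrary measure $\nu$, and $g_e(\nu)$ measures the mass in transit across $e$.

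\begin{lemma}\label{lem:wires}
Let $0<\eta\le1$. There are finitely supported measures $\nu_z\in\P(\R^3)$ for $z\in S$, a map $y:\P(\R^3)\to\R^S$, and functions $g_e:\P(\R^3)\to[0,\infty)$ for $e\in E\cup\{0\}$, with the following properties. Here $\nu,\nu'$ are arbitrary and $W=W_2(\nu,\nu')$.
\begin{enumerate}
\item[(a)] $y(\nu_z)=\delta_z$, $g_e(\nu_z)=0$, and $\frac1{18}\dist_\Gamma(z,z')\le W_2^2(\nu_z,\nu_{z'})\le2\,\dist_\Gamma(z,z')$.
\item[(b)] $\sum_{e\in E\cup\{0\}}(g_e(\nu)-g_e(\nu'))^2\le9W^2$.
\item[(c)] For every $\varphi:S\to\R$,
\[
|\langle\varphi,y(\nu)-y(\nu')\rangle|\le18\,\Lip(\varphi)W^2+9W\Big(\sum_{e\in E}(\nabla_e\varphi)^2g_e(\nu)^2+\eta^2\Lip(\varphi)^2g_0(\nu)^2\Big)^{1/2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Place $S$ in general position in $\R^3$ and draw the edges as segments, which then meet only at common endpoints. Let $L=(|S|/\eta)^{1/2}\ge1$. Dilate the drawing until the shortest segment has length $\ell\ge4$ and the following holds: any point within $L$ of two different segments is within $\ell/4$ of an endpoint common to both.

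Call the open middle interval of length $1$ in each segment its \emph{gap}. For $e=zz'$, let $s_e:\R^3\to\R$ be the arclength coordinate of the orthogonal projection onto the line of $e$. Normalize it so that the gap is $(0,1)$ and $s_e(z)<0$. Choose a finite set $\Omega$ of points of the drawing outside the gaps, containing $S$ and the endpoints of all gaps. Take it so fine that, on each segment, the squared distances between consecutive points sum to at most $2$. Set
\[
\nu_z=\delta_z+\sum_{x\in\Omega}\delta_x.
\]
We work with measures of total mass $|\Omega|+1$. Dividing by this mass and dilating by its square root identifies them isometrically with $\P(\R^3)$. Moving one particle from each point of $\Omega$ to the next, along a shortest path from $z$ to $z'$, gives the upper bound in (a).

Let $r_0(x)$ be the distance from $x$ to the drawing, and for $e\in E$ let
\[
r_e(x)=\big(1-\dist(x,e)^2/L^2\big)_+\,\min\big(s_e(x),1-s_e(x)\big)_+.
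\]
Define $g_e(\nu)=(\int r_e^2\,\mathrm d\nu)^{1/2}$ for $e\in E\cup\{0\}$. These vanish at every $\nu_z$. The function $r_0$ is $1$-Lipschitz. The other $r_e$ are $2$-Lipschitz, and at most one of them is nonzero at any point. Hence $\sum_e(r_e(x)-r_e(x'))^2\le9|x-x'|^2$. Integrating against an optimal plan and using the triangle inequality in $L^2$ proves (b).

Let $h(s)$ equal $0$ for $s\le0$, equal $3s^2-2s^3$ on $[0,1]$, and equal $1$ for $s\ge1$. Given $\varphi$, define
\[
\hat\varphi(x)=\varphi(z)+(\varphi(z')-\varphi(z))\,h(s_e(x))\qquad\text{when }\dist(x,e)\le L,\ e=zz'.
\]
By the choice of the dilation, these formulas agree where they overlap. Fix $z_*\in S$ and put
\[
\Phi=\varphi(z_*)+(1-r_0^2/L^2)_+\,(\hat\varphi-\varphi(z_*)),
\]
with $\Phi=\varphi(z_*)$ where $r_0>L$. This is a bounded Lipschitz function on $\R^3$ that extends $\varphi$ and depends linearly on it. Define $y$ by
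\[
\langle\varphi,y(\nu)\rangle=\int\Phi\,\mathrm d\nu-\sum_{x\in\Omega}\Phi(x).
\]
Then $y(\nu_z)=\delta_z$.

We have $|h'(s)|\le6\min(s,1-s)_+$ and $|\hat\varphi-\varphi(z_*)|\le|S|\Lip(\varphi)$. Therefore $|\nabla\Phi|\le6\omega$ almost everywhere, where
\[
\omega=\sum_{e\in E}(\nabla_e\varphi)\,r_e+\eta\,\Lip(\varphi)\,r_0.
\]
The function $\omega$ is $3\Lip(\varphi)$-Lipschitz, so
\[
|\Phi(x)-\Phi(x')|\le6\,\omega(x)|x-x'|+18\,\Lip(\varphi)|x-x'|^2.
\]
At most two terms of $\omega$ are nonzero at any point, so $\omega^2$ is at most twice the sum of their squares. Integrating against an optimal plan and applying Cauchy--Schwarz proves (c). Finally, (c) with $\varphi=\dist_\Gamma(z,\cdot)$ gives the lower bound in (a).
\end{proof}

\subsection{A Family of Networks}
The construction uses two standard results.

\begin{theorem}[\cite{ES63,Lub94}]\label{thm:standard}
\textup{(i)} For every $g\ge3$ there is a connected $14$-regular graph with girth at least $g$ and at most $14^g$ vertices.
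\textup{(ii)} There is a constant $0<\kappa\le1/4$ such that, for every prime $p$, the group $\Lambda=\mathrm{SL}_2(\mathbb F_p)$ has generators $s_1,s_2$ with the following property. For every $U\subset\Lambda$ with $|U|\le\frac34|\Lambda|$, at least $\kappa|U|$ pairs $(x,s)\in U\times\{s_1^{\pm1},s_2^{\pm1}\}$ satisfy $xs\notin U$.
\end{theorem}

Fix an integer $t\ge2$ and put $R=t^2$. Let $Q$ be a graph as in (i) with $g=4R+2$, so that balls of radius $2R$ in $Q$ induce trees. We write $|q-q'|$ for its path metric. Take the alphabet of seven letters
\[
\mathcal A=\{0\}\cup(\{1,2\}\times\{1,2,3\}).
\]
By Petersen's $2$-factor theorem, we can orient and letter the edges of $Q$ so that each vertex has exactly one incoming and one outgoing arc of each letter.

Let $\Lambda$ be a group as in (ii) whose order $N$ exceeds a large universal constant. Fix a surjective colouring $\chi:\Lambda\to\{1,2,3\}$ such that
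\begin{equation}\label{eq:colour}
|\{x:\chi(hx)\ne\chi(x)\}|\ge N/2\qquad\text{for every }h\ne1.
\end{equation}
A random colouring works, because McDiarmid's inequality bounds the failure probability for each $h$ by $e^{-N/72}$. Also fix a maximal set $\Theta$ of permutations of $\Lambda$, any two of which differ in at least $N/2$ points. At most $2^N\lfloor N/2\rfloor!$ permutations agree with a given one in more than $N/2$ points, so
\begin{equation}\label{eq:count}
\log|\Theta|\gtrsim N\log N.
\end{equation}

For each $\sigma\in\Theta$ we define four objects.
\begin{itemize}
\item The lettered graph $H_\sigma$ has vertex set $\Lambda$. It has arcs $x\to xs_i$ with letter $(i,\chi(x))$ for $i=1,2$, and arcs $x\to\sigma(x)$ with letter $0$. Each vertex has three outgoing arcs with distinct letters and three incoming arcs with distinct letters.
\item The graph $Y_\sigma$ is the \emph{fibre product} of $H_\sigma$ and $Q$. Its vertices are the pairs $(x,q)$, and it has an arc $(x,q)\to(x',q')$ for each pair of arcs $x\to x'$ and $q\to q'$ with the same letter. It is $6$-regular on $n_0=N|V(Q)|$ vertices. The projection $\pi(x,q)=q$ is injective on the edges at each vertex. In particular $Y_\sigma$ is simple.
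\item The network $G_\sigma$ has labelled set $V(Q)$ and unlabelled set $V(Y_\sigma)$. The $3n_0$ edges of $Y_\sigma$ have weight $t$, and each $u\in V(Y_\sigma)$ is joined to $\pi u$ by an edge of weight $1$.
\item The unweighted graph $\Gamma_\sigma$ is obtained from $G_\sigma$ by replacing each edge $\{u,\pi u\}$ with a path of $t$ edges.
\end{itemize}
Every letter occurs in $H_\sigma$, so $G_\sigma$ and $\Gamma_\sigma$ are connected. Apply Lemma~\ref{lem:wires} to $\Gamma_\sigma$ with $\eta=1/R$, and define the labels $\mu^\sigma_q=\nu_q$ for $q\in V(Q)$.

\subsection{Separating the Networks}
To bound $\val_{G_\tau}(\mu^\sigma)$ from below, we attach to each vertex $z$ of $Y_\sigma$ a local flow on $Y_\tau$. The flow has a unit source at every vertex and does not change when $z$ moves along an edge. This is the only place where we use $\sigma\ne\tau$.

\begin{lemma}[Invariant Flows]\label{lem:flow}
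Let $\sigma\ne\tau$ be in $\Theta$. There are numbers $j_z(u,v)=-j_z(v,u)$, defined for $z\in V(Y_\sigma)$ and edges $uv$ of $Y_\tau$ with $\pi u,\pi v$ within distance $R$ of $\pi z$, such that:
\begin{enumerate}
\item[(a)] $|j_z(u,v)|\lesssim1$;
\item[(b)] $\sum_{v\sim u}j_z(u,v)=1$ whenever $|\pi u-\pi z|<R$;
\item[(c)] $j_z(u,v)=j_{z'}(u,v)$ whenever $z,z'$ are adjacent in $Y_\sigma$ and both sides are defined.
\end{enumerate}
\end{lemma}
\begin{proof}
Attach infinite trees to $H_\sigma$ so that each vertex has exactly one incoming and one outgoing arc of each letter. The free group on $\mathcal A$ acts on the right on the vertices of the resulting graph $\bar H_\sigma$. Let $Z$ be the fibre product of $\bar H_\sigma$ and $H_\tau$. It is an infinite $6$-regular multigraph. Call $\Lambda\times\Lambda$ its \emph{core}. For a finite vertex set $U$, let $\partial U$ be the number of edges of $Z$ leaving $U$. We claim that
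\begin{equation}\label{eq:cheeger}
|U|\le K\,\partial U,\qquad K=4+5/\kappa.
\end{equation}

First let $U$ lie in the core, and put $U_h=\{x:(hx,x)\in U\}$. The edge at $(hx,x)$ corresponding to $s\in\{s_1^{\pm1},s_2^{\pm1}\}$ either ends at $(hxs,xs)$ or leaves the core. So if $|U_h|\le3N/4$, the slice $U_h$ contributes at least $\kappa|U_h|$ to $\partial U$. If $|U_h|>3N/4$ and $h\ne1$, then by \eqref{eq:colour} at least $N/4$ points $x\in U_h$ have $\chi(hx)\ne\chi(x)$. At each of them the outgoing arc with letter $(1,\chi(x))$ leaves the core. Thus $k:=\sum_{h\ne1}|U_h|$ satisfies $k\le\partial U/\kappa$, and \eqref{eq:cheeger} follows unless $|U_1|>3N/4$.

In that remaining case, at least $N/4$ points $x\in U_1$ have $\sigma(x)\ne\tau(x)$. Their arcs with letter $0$ end at the distinct off-diagonal points $(\sigma(x),\tau(x))$. Hence $\partial U+k\ge N/4$, and $|U|\le N+k\le4\,\partial U+5k\le K\,\partial U$.

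For general $U$, let $U'$ be its part in the core and let $U''=U\setminus U'$. Charge each edge not contained in the core to the endpoint whose first coordinate is farther from $H_\sigma$. Only vertices outside the core are charged, each at most once. So $U$ spans at most $|U''|$ more edges than $U'$. By $6$-regularity, $\partial U\ge\partial U'+4|U''|$. This proves \eqref{eq:cheeger}.

By \eqref{eq:cheeger} and the max-flow min-cut theorem, for each finite $U$ there is a flow on $Z$ that is bounded by $K$ on every edge and has divergence $1$ on $U$. Passing to a pointwise limit along an exhaustion gives such a flow $J$ with divergence $1$ everywhere.

Let $z=(x,q)\in V(Y_\sigma)$ and $u=(x',q')\in V(Y_\tau)$ with $|q-q'|\le R$. Let $w$ be the word read along the shortest path from $q$ to $q'$, and set $\Pi_z(u)=(x\cdot w,x')\in V(Z)$. Since balls of radius $R$ in $Q$ are trees, moving $u$ along an arc multiplies $w$ on the right by its letter. So $\Pi_z$ sends each arc in its domain to the arc of $Z$ with the same letter. When $|q-q'|<R$, it matches the six edges at $u$ with the six half-edges at $\Pi_z(u)$. Let $j_z$ be the pullback of $J$ under $\Pi_z$. Then (a) and (b) hold. Finally, moving $z$ along an arc with letter $a$ replaces $x$ by $x\cdot a$ and $w$ by $a^{-1}w$. This leaves $\Pi_z(u)$ unchanged, which proves (c).
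\end{proof}

A labelling could try to evade these flows by keeping mass inside the gaps of Lemma~\ref{lem:wires}. The next estimate will show that this is expensive.

\begin{lemma}\label{lem:poincare}
For every $g:V(Y_\tau)\to\R$ and $q\in V(Q)$,
\[
\sum_{u:\,|\pi u-q|\le R}g(u)^2\lesssim\sum_{uv\in E(Y_\tau)}(g(u)-g(v))^2+\frac1{R^2}\sum_ug(u)^2.
\]
\end{lemma}
\begin{proof}
Let $\xi(u)=\min\big(1,(2-|\pi u-q|/R)_+\big)$. A cycle of $Y_\tau$ projects to a closed non-backtracking walk in $Q$, so the support of $\xi$ induces a forest. The adjacency matrix of a forest with degrees at most $6$ has norm at most $2\sqrt5$. Hence $h=\xi g$ satisfies
\[
(6-2\sqrt5)\sum_uh(u)^2\le\sum_{uv\in E(Y_\tau)}(h(u)-h(v))^2.
\]
Now use $(h(u)-h(v))^2\le2(g(u)-g(v))^2+2g(v)^2/R^2$.
\end{proof}

\begin{proposition}[Separation]\label{prop:sep}
For all $\sigma\ne\tau$ in $\Theta$,
\[
\val_{G_\sigma}(\mu^\sigma)\le8n_0t,\qquad\val_{G_\tau}(\mu^\sigma)\gtrsim n_0t^2.
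\]
\end{proposition}
\begin{proof}
Let $\nu_z$, $y$ and $g_e$ be given by Lemma~\ref{lem:wires} for $\Gamma_\sigma$. On $G_\sigma$, the labelling $f_u=\nu_u$ costs at most $n_0\cdot2t+3n_0t\cdot2=8n_0t$.

Now let $f$ be any labelling of $G_\tau$ extending $\mu^\sigma$. Below, $u$ and $v$ are vertices of $Y_\tau$. The cost of $f$ is $A+tB$, where
\[
A=\sum_uW_2^2(f_u,\nu_{\pi u}),\qquad B=\sum_{uv\in E(Y_\tau)}W_2^2(f_u,f_v).
\]
For each ordered edge $(u,v)$ of $Y_\tau$ we define a test function $\varphi_{uv}=-\varphi_{vu}$ on $\Gamma_\sigma$. For $z\in V(Y_\sigma)$ let
\[
\varphi_{uv}(z)=\Big(1-\frac{\max(|\pi u-\pi z|,|\pi v-\pi z|)}R\Big)_+\,j_z(u,v),
\]
read as $0$ when the first factor vanishes. For $q\in V(Q)$ let $\varphi_{uv}(q)=\varphi_{uv}((1,q))$, and interpolate linearly along the paths of length $t$.

By Lemma~\ref{lem:flow}(a) and (c), $\nabla_e\varphi_{uv}\lesssim1/R$ on the edges of $Y_\sigma$, and $\nabla_e\varphi_{uv}\lesssim1/t$ on the paths. For an edge $e$ of $Y_\sigma$, let $q_e\in V(Q)$ be the projection of one of its endpoints. For an edge of a path, let $q_e$ be the labelled end of that path. Then
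\begin{equation}\label{eq:phi}
\Lip(\varphi_{uv})\lesssim1/t,\qquad\nabla_e\varphi_{uv}=0\ \text{ unless }|\pi u-q_e|\le R.
\end{equation}

Let $\psi_u=\sum_{v\sim u}\varphi_{uv}$. By Lemma~\ref{lem:flow}(a) and (b), we have $\psi_u(z)=(1-|\pi u-\pi z|/R)_+ +O(1/R)$ for every $z\in V(Y_\sigma)$. The main term depends only on $\pi z$. So the values of $\psi_u$ at the two ends of any edge of $Y_\sigma$, or of any of the paths, differ by $O(1/R)$. At $z=(1,\pi u)$ all six cutoff factors equal $1-1/R$. Therefore
\[
\Lip(\psi_u)\lesssim1/R,\qquad\psi_u(\pi u)=1-1/R\ge1/2.
\]
Apply Lemma~\ref{lem:wires}(c) to $\psi_u$ with $\nu=\nu_{\pi u}$ and $\nu'=f_u$, and sum over $u$. All $g_e$ vanish at $\nu_{\pi u}$, so
\begin{equation}\label{eq:lowerS}
\Sigma:=\sum_u\langle\psi_u,y(f_u)\rangle\ge\frac{n_0}2-O\Big(\frac AR\Big).
\end{equation}

By antisymmetry, $\Sigma=\frac12\sum_{(u,v)}\langle\varphi_{uv},y(f_u)-y(f_v)\rangle$. Lemma~\ref{lem:wires}(c), the bounds \eqref{eq:phi} and Cauchy--Schwarz give
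\[
\Sigma\lesssim\frac{B+\sqrt{BD}}t,\qquad D:=\sum_{e\in E(\Gamma_\sigma)}\ \sum_{u:\,|\pi u-q_e|\le R}g_e(f_u)^2+\frac1{R^2}\sum_ug_0(f_u)^2.
\]
Apply Lemma~\ref{lem:poincare} to each function $u\mapsto g_e(f_u)$ and sum over $e$. By Lemma~\ref{lem:wires}(a) and (b),
\[
\sum_e(g_e(f_u)-g_e(f_v))^2\le9W_2^2(f_u,f_v),\qquad\sum_eg_e(f_u)^2\le9W_2^2(f_u,\nu_{\pi u}),
\]
where both sums include $e=0$. Hence $D\lesssim B+A/R^2$, and so $\Sigma\lesssim B/t+A/R$. Together with \eqref{eq:lowerS} this gives
\[
n_0\lesssim\frac AR+\frac Bt=\frac{A+tB}{t^2}.\qedhere
\]
\end{proof}

\subsection{Size Bounds for Soft Label Propagation}
Proposition~\ref{prop:sep} will imply that different members of the family need different summaries. We use the following notion of accuracy.

\begin{definition}
A function $\mathcal S$ of the labels is an \emph{$\alpha$-approximation} of $G$ in dimension $d$ if $\val_G(\mu)\le\mathcal S(\mu)\le\alpha\,\val_G(\mu)$ for all $\mu\in\P(\R^d)^{V_0}$. A network $G'$ with the same labelled set \emph{$\alpha$-approximates} $G$ if $\val_{G'}$ is an $\alpha$-approximation of $G$.
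\end{definition}

The network $G'$ may have any auxiliary vertices and any positive real weights, so we cannot count such networks directly. We count their labellings instead, after putting the distances in a bounded range.

\begin{lemma}\label{lem:range}
Let $f$ map a set of $k\ge2$ vertices into a metric space, and suppose that the distances between distinct labelled vertices lie in $[1/5,3k]$. Then there is a map $f'$ that agrees with $f$ on the labelled vertices, increases no distance by a factor of more than $3/2$, and has all its nonzero distances in $[2^{-O(k^2)},2^{O(k)}]$.
\end{lemma}
\begin{proof}
Fix a label $\mu_*$. For some $r=3k\cdot2^i$ with $0\le i\le k$, no point has distance from $\mu_*$ in $(r,2r]$. Move all points at distance greater than $2r$ to $\mu_*$. No label moves, no distance increases, and all distances are now at most $2r$.

Next, for some $r'=4^{-i}$ with $2\le i\le k^2+1$, no pairwise distance lies in $(r',4r']$. Being within distance $r'$ is then an equivalence relation, and each class contains at most one labelled vertex. Collapse each class to one of its members, choosing the labelled one if there is one. Distances between different classes exceed $4r'$ both before and after this step, and they change by at most $2r'$.
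\end{proof}

We can now state the main result of the paper.

\begin{theorem}[Incompressibility of Wasserstein Propagation]\label{thm:main}
There are universal constants $c>0$ and $m_0$ with the following property. Let $d\ge3$, $m\ge m_0$ and $n\ge m^2$. There is a family of connected networks, with a common set of at most $m$ labelled vertices, at most $n$ unlabelled vertices and at most $4n$ edges, such that for $\alpha\le c\sqrt{\log m}$:
\begin{enumerate}
\item[(i)] some member is not $\alpha$-approximated in dimension $d$ by any network with at most $cn/m$ edges;
\item[(ii)] if the members are encoded by bit strings from which $\alpha$-approximations in dimension $d$ can be recovered, then some string has length at least $c(n/m)\log n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Orthogonal projection onto $\R^3$ does not increase $W_2$. So for labels supported in $\R^3\subset\R^d$ the value \eqref{eq:val} does not depend on $d$, and we may take $d=3$. Let $t$ be the largest integer with $14^{4t^2+2}\le m$. Then $t\asymp\sqrt{\log m}$ and $|V(Q)|\le m$. Since $|\mathrm{SL}_2(\mathbb F_p)|=p^3-p$, Bertrand's postulate lets us choose $N\le n/m$ with $N\asymp n/m$. Note that $m\lesssim N$ and $\log N\asymp\log n$. The family is $\{G_\sigma:\sigma\in\Theta\}$.

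If one function is an $\alpha$-approximation of both $G_\sigma$ and $G_\tau$, then $\val_{G_\tau}(\mu^\sigma)\le\alpha\,\val_{G_\sigma}(\mu^\sigma)$. For small $c$, Proposition~\ref{prop:sep} then forces $\sigma=\tau$. So the strings in (ii) are all different, and \eqref{eq:count} proves (ii).

For (i), suppose that every $G_\sigma$ is $\alpha$-approximated by a network $G'_\sigma$ with at most $s$ edges. We show that $s\gtrsim N$, and may assume $s\le N$. All the $G'_\sigma$ can be placed on a common set of $k=|V(Q)|+2s\lesssim N$ vertices. Choose a labelling of $G'_\sigma$ that extends $\mu^\sigma$ and costs at most $9\alpha n_0t$. By Lemma~\ref{lem:wires}(a), the squared distances between distinct labels lie between $1/18$ and $2(2t+1)|V(Q)|\le9k^2$. So Lemma~\ref{lem:range} applies, and yields a labelling $f^\sigma$ of cost at most $14\alpha n_0t$.

Define the \emph{code} of $\sigma$ to be the list of edges $uv$ of $G'_\sigma$, each with the number $\lfloor\log_2W_2^2(f^\sigma_u,f^\sigma_v)\rfloor\in\mathbb Z\cup\{-\infty\}$. The weights are not recorded. By Lemma~\ref{lem:range} there are at most $k^{O(s)}$ codes. Suppose that $\sigma$ and $\tau$ have the same code. Then $f^\sigma$ is a labelling of $G'_\tau$ that extends $\mu^\sigma$, and on each edge it costs at most twice as much as $f^\tau$. Hence
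\[
\val_{G_\tau}(\mu^\sigma)\le\val_{G'_\tau}(\mu^\sigma)\le28\alpha n_0t.
\]
For small $c$, Proposition~\ref{prop:sep} again forces $\sigma=\tau$. Thus $k^{O(s)}\ge|\Theta|$, and \eqref{eq:count} gives $s\gtrsim N$.
\end{proof}

\begin{remark}
Each $G_\sigma$ has at most $4n$ edges and can be written with $O(n\log n)$ bits, so both bounds are optimal up to a factor $O(m)$. The Kron reduction has fewer than $m^2$ edges. Taking $n$ large in (i) therefore shows that the factor $\log m$ in Theorem~\ref{thm:upper} cannot be replaced by $o(\sqrt{\log m})$ for any $d\ge3$.
\end{remark}

\begin{remark}
The hard instances can be put in the Tikhonov form \eqref{eq:tikhonov}. Multiply the weights of $G_\sigma$ by $\gamma=1/n_0$, and replace each constraint $f_q=\mu_q$ by a data term of weight $1/|V(Q)|=\gamma N$. Each $q$ has $N$ incident edges, and $W_2^2(\mu_q,f_u)\le2W_2^2(\mu_q,f_q)+2W_2^2(f_q,f_u)$. So the new optimum lies between $\frac\gamma2\val_{G_\sigma}(\mu)$ and $\gamma\,\val_{G_\sigma}(\mu)$ for all $\mu$, and Theorem~\ref{thm:main} applies with a smaller $c$.
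\end{remark}

\section{Conclusion}
We have studied how far the clique representation of \cite{GAHE18} extends beyond one-dimensional labels. On the line, $\binom m2$ weights determine the optimal value of Wasserstein propagation on any hypergraph. In every dimension the same weights determine it to within $O(\log m)$. From dimension three onward, accuracy $c\sqrt{\log m}$ can require, for fixed $m$, a constant fraction of the space needed to store the whole network. Three questions remain open: (i) whether the best accuracy of a bounded-size summary is of order $\sqrt{\log m}$, $\log m$, or in between, a gap that resembles the one for Lipschitz extension in \cite{LN05,NR17}; (ii) what happens for labels in the plane, where Lemma~\ref{lem:wires} is unavailable because edges must cross; and (iii) how the bounds change for labels with few atoms, since the labels in our construction have supports that grow with the network.

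\end{document}
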